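# ORDER-OPTIMAL SELF-CONCORDANT BARRIERS FOR SPECTRAL WINDOWS OF POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study self-concordant barriers on real $m\times m$ positive definite matrices, $m\ge2$, with the affine-invariant metric. The best barrier parameter of the window $\alpha I\preceq X\preceq\beta I$ is $\Theta(m(1+\log^2(\beta/\alpha)))$, with absolute constants. For a general interval $A\preceq X\preceq B$ with $0\prec A\prec B$, it is $\Theta(m+d(A,B)^2)$. Both results follow from a lifting criterion. Up to an absolute rescaling, a symmetric self-concordant function of the log-eigenvalues is self-concordant on the manifold exactly when its local norm dominates all coordinate differences. The criterion also gives a barrier with parameter $O(m+D^2)$ for every body of diameter $D$ defined by a symmetric convex constraint on the log-eigenvalues. A further consequence is a barrier for the matrix geometric median whose parameter does not depend on $m$.

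## 1 INTRODUCTION

In Euclidean space, rescaling a convex body does not change its barrier parameter (Nesterov & Nemirovski, 1994). This is one reason barriers are useful for bandit exploration (Abernethy et al., 2012; Saha & Tewari, 2011). Anonymous (2026), called the source paper below, carries barrier exploration to Riemannian manifolds. We ask how good a barrier its main application can have.

That application is covariance tracking, and the domain analyzed for it is the spectral window $\mathcal K_{\alpha,\beta}=\{\alpha I\preceq X\preceq\beta I\}$. Proposition 5 of the source paper proves self-concordance only on a strict subwindow, with constants obtained by compactness. It does not decide whether the whole window has a barrier, or what parameter is needed. With straight lines in place of geodesics, the parameter $2m$ works for every window.

The difficulty in a lower bound is that a barrier need not share the symmetries of its domain. We handle this with a pointwise statement valid for every barrier: relative to its center, a Dikin ball contains only matrices of bounded condition number.

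The difficulty in a general upper bound is that the third derivative of a spectral function couples triples of eigenvalues, whose gaps may be very small or very large. We control these terms using permutation symmetry and the same pointwise condition.

**Contributions.** There are three results, all for $m\ge2$.

**(1) A lifting criterion.** Theorem 1 gives a necessary condition on the Hessian of every self-concordant function on the manifold. Theorem 2 shows that, up to an absolute factor, it is sufficient for symmetric self-concordant functions of the log-eigenvalues.

**(2) The optimal order for windows.** Theorem 3 gives matching bounds $\Theta(m+d(A,B)^2)$ for matrix intervals. The term $d(A,B)^2$ persists for every bounded enlargement of the domain, even with extra Euclidean variables. Proposition 2 shows that the source paper's own regularizer, with explicit weights, attains the optimal order on the whole window.

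**(3) General spectral constraints.** Theorem 4 treats every symmetric convex body of log-eigenvalues. Corollary 1 extends the barrier for the epigraph of the distance, which Hirai et al. (2023) constructed on hyperbolic space, to positive definite matrices.

Appendix B compares these results with earlier work.

## 2 PROBLEM SETUP

Fix $m\ge2$ and $N\ge0$, and let $\mathcal M=\mathbb S^m_{++}\times\mathbb R^N$. The first factor has the affine-invariant metric, with distance
$$d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F.$$
The second factor holds optional auxiliary variables. Congruences and inversion of the matrix are isometries. A *domain* is a nonempty open geodesically convex subset of $\mathcal M$.

We write the matrix part of a tangent vector at $X$ as $X^{1/2}UX^{1/2}$, so that its geodesic is $X^{1/2}e^{tU}X^{1/2}$. The letter $U$ also denotes the whole tangent vector, including its Euclidean part. Put
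$$\operatorname{osc}(U)=\lambda_{\max}(U)-\lambda_{\min}(U),\qquad \operatorname{osc}(u)=\max_{i,j\le m}|u_i-u_j|\quad(u\in\mathbb R^{m+N}).$$

Let $\sigma(X)\in\mathbb R^m$ list the log-eigenvalues of $X$ in decreasing order. A set or function on $\mathbb R^{m+N}$ is *symmetric* if it is invariant under permutations of the first $m$ coordinates. For a symmetric function $f$ on a symmetric open convex set $\Omega$, define the *lifts*
$$\Omega^\uparrow=\{(X,z):(\sigma(X),z)\in\Omega\},\qquad f^\uparrow(X,z)=f(\sigma(X),z).$$

We use two classical facts about lifts.

- Along a geodesic, $\sigma(X_t)$ is majorized by $(1-t)\sigma(X_0)+t\sigma(X_1)$ (Ando & Hiai, 1994). It is therefore a convex combination of permutations of that vector, so $\Omega^\uparrow$ is a domain.
- A symmetric $C^3$ function of the eigenvalues is a $C^3$ function of the matrix (Sylvester, 1985).

## 3 SELF-CONCORDANT GEOMETRY

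**Definition 1 (Self-concordance).** Let $R$ be a $C^3$ function on a domain, with positive definite Hessian, that tends to infinity at every boundary point. Write $\|U\|_R^2=\nabla^2R[U,U]$. The function is *self-concordant* if
$$|\nabla^3R[U,U,U]|\le2\|U\|_R^3.$$
It is *fully self-concordant* if $|\nabla^3R[V,U,U]|\le2\|V\|_R\|U\|_R^2$, where $V$ is the direction in which the Hessian is differentiated. A self-concordant $R$ is a *$\nu$-barrier* if, at every point,
$$\nu_R:=\sup_{U\ne0}dR[U]^2/\|U\|_R^2\le\nu.$$
For a convex body $\mathcal K$, let $\nu^\star(\mathcal K)$ be the infimum of the parameters of barriers on its interior.

The first notion is the one in the source paper. The second is the one required by the Newton analysis of Hirai et al. (2023). Our lower bounds assume only the first, and the upper bounds in Theorems 2–4 provide the second.

The following facts are standard (Nesterov & Nemirovski, 1994).

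- **(F1)** Let $\phi$ be the restriction of a self-concordant function to a nonconstant geodesic, and let $n=\sqrt{\phi''(0)}$. Then $\sqrt{\phi''(t)}\ge n/(1+n|t|)$ wherever $\phi$ is defined. If $n|t|<1$, then $\phi(t)$ is defined and $\sqrt{\phi''(t)}\le n/(1-n|t|)$.
- **(F2)** In Euclidean space the two notions agree. Write $\|\cdot\|_x$ for the local norm at $x$. If $\delta=\|y-x\|_x<1$, then $y$ is in the domain and $(1-\delta)\|u\|_x\le\|u\|_y\le\|u\|_x/(1-\delta)$.
- **(F3)** Both notions are preserved by sums and by multiplication by $\gamma\ge1$. Pointwise, $\nu_{R_1+R_2}\le\nu_{R_1}+\nu_{R_2}$ and $\nu_{\gamma R}=\gamma\nu_R$. For a $\nu$-barrier, $e^{-R/\nu}$ is concave along geodesics.
- **(F4)** Every barrier for a box in $\mathbb R^m$ has parameter at least $m$.

**Theorem 1 (Hessian lower bound).** *There is an absolute constant $c_0\in(0,1]$ such that every self-concordant function on every domain in $\mathcal M$ satisfies*
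$$\nabla^2R[U,U]\ge c_0\operatorname{osc}(U)^2$$
*at every point and for every $U$.*

Thus, if $Y$ is a Dikin query of radius $\delta$ around $X$, the condition number of $X^{-1/2}YX^{-1/2}$ is at most $e^{\delta/\sqrt{c_0}}$, however large the domain is.

**Theorem 2 (Lifting).** *Let $\gamma_0=4\cdot10^4$. Let $f$ be symmetric and self-concordant on a symmetric open convex set $\Omega\subset\mathbb R^{m+N}$. Suppose that*
$$f''(x)[u,u]\ge\operatorname{osc}(u)^2\qquad\text{for all }x\in\Omega\text{ and all }u.\tag{H}$$
*Then $\gamma_0f^\uparrow$ is fully self-concordant on $\Omega^\uparrow$, and $\nu_{\gamma_0f^\uparrow}\le\gamma_0\nu_f$ at corresponding points.*

Conversely, suppose $f^\uparrow$ is self-concordant. Restricting to diagonal matrices and applying Theorem 1 shows that $f/c_0$ is self-concordant and satisfies (H). So (H) is the exact condition, up to absolute rescaling.

*Proof sketch.* Self-concordance and geodesic reflection force the squared local norm of the logarithm map to be almost quadratic along geodesics in a small Dikin ball. Explicit geodesics violate this if Theorem 1 fails. For Theorem 2, we compute the third derivative in a moving eigenbasis and bound each coefficient by the corresponding Hessian weights. Appendices A.2 and A.3 give the proofs.

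## 4 BARRIERS AND LOWER BOUNDS FOR WINDOWS

The pointwise bound of Theorem 1 adds up over the sides of a box.

**Proposition 1 (Box bound).** *Let $R$ be a $\nu$-barrier on a bounded domain $\mathcal D\subset\mathcal M$, and let $y,b_1,\dots,b_J\in\mathbb R^m$. Suppose the projection of $\mathcal D$ to $\mathbb S^m_{++}$ contains $\exp\operatorname{diag}(y+\sum_l\tau_lb_l)$ for all $\tau\in[-1,1]^J$. Then*
$$\nu\ge\frac{c_0}{6}\sum_{l=1}^J\operatorname{osc}(b_l)^2.$$

**Theorem 3 (Matrix intervals).** *Let $0\prec A\prec B$ and $[A,B]=\{X:A\preceq X\preceq B\}$. Then*
$$\max\Big\{m,\ \frac{c_0}{24}\,d(A,B)^2\Big\}\le\nu^\star([A,B])\le2\gamma_0\big(m+2d(A,B)^2\big).$$
*In particular,*
$$\nu^\star(\mathcal K_{\alpha,\beta})=\Theta\big(m(1+\log^2(\beta/\alpha))\big).$$
*The bound $\nu\ge c_0d(A,B)^2/24$ holds for every bounded domain in $\mathcal M$ whose projection contains the interior of $[A,B]$.*

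For windows, a direct calculation gives small constants. Let $r=\log(\beta/\alpha)$ and $X_c=\frac{\alpha+\beta}2I$. The source paper's regularizer is
$$R_{\lambda,\gamma}(X)=\gamma\Big\{-\log\det(X-\alpha I)-\log\det(\beta I-X)+\frac\lambda2d(X,X_c)^2\Big\}.$$

**Proposition 2 (The source regularizer is a global barrier).** *For $\lambda\ge8$ and $\gamma\ge1$, the function $R_{\lambda,\gamma}$ is a $\nu$-barrier on the whole open window, with*
$$\nu=\gamma m\big(2+(1+\lambda r)^2/\lambda\big).$$
*Its Hessian is at least $\gamma\lambda$ times the metric.*

Hence $R_{8,1}$ is optimal up to an absolute factor. Table 1 shows where the two terms of the optimal parameter come from.

*Table 1: The two terms in Theorem 3.*

| Term | Why it is necessary | How it is attained |
|---|---|---|
| $m$ | The diagonal section is a box | Logarithmic barriers on the log-eigenvalues |
| $d(A,B)^2$ | Theorem 1 along each side of the box | A quadratic term that enforces (H) |

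**Remark 1.** Proposition 2 covers the pairs $(\lambda,\gamma)$ listed in the source paper's experiments. It verifies that paper's Assumption 3 on the whole window. Its Assumption 4 follows with $c_{\rm sh}=1$ from concavity of $e^{-R/\nu}$. Its constant $m_R$ can be taken to be $\gamma\lambda$, and every Dikin radius $\delta<1$ is feasible by (F1).

## 5 SPECTRAL EXTENSION

Let $C\subset\mathbb R^m$ be a symmetric convex body and let $\mathcal K_C=\{X:\sigma(X)\in C\}$. Write $x^0$ for the projection of $x$ orthogonal to $(1,\dots,1)$, and set
$$D_C=\max_{x\in C}|x^0|.$$
This is at most the diameter of $\mathcal K_C$, since $x-x^0\in C$ whenever $x\in C$.

Let $\nu(C)$ be the infimal Euclidean barrier parameter of $C$, and let $\nu_{\rm sym}(C)$ be the infimum over symmetric barriers. The universal barrier $x\mapsto\log\operatorname{vol}((C-x)^{\rm polar})$ is symmetric and has parameter $m$ (Lee & Yue, 2021). Therefore $\nu_{\rm sym}(C)\le m$.

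**Theorem 4 (Spectral bodies).** *For every symmetric convex body $C$,*
$$\max\Big\{\nu(C),\ \frac{c_0}6D_C^2\Big\}\le\nu^\star(\mathcal K_C)\le\gamma_0\big(\nu_{\rm sym}(C)+2D_C^2\big)\le\gamma_0(m+2D_C^2).$$
*Among barriers invariant under orthogonal conjugation, the best parameter is $\Theta(\nu_{\rm sym}(C)+D_C^2)$.*

In particular, $\nu^\star(\mathcal K_C)=\Theta(D_C^2)$ whenever $D_C^2\ge m$, whatever the shape of $C$.

The auxiliary variables in Theorem 2 also allow epigraphs.

**Corollary 1 (Distance epigraph and geometric median).** *For every $P\in\mathbb S^m_{++}$, the function*
$$\gamma_0\big\{-\log(s^2-d(X,P)^2)+d(X,P)^2\big\}$$
*is fully self-concordant on $\{(X,s):d(X,P)<s\}$. If $P_1,\dots,P_N$ have diameter $\Delta>0$, the domain*
$$\{(X,s):d(X,P_l)<s_l<2\Delta\text{ for all }l\}$$
*has a fully self-concordant barrier with parameter $O(N(1+\Delta^2))$, independently of $m$.*

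Minimizing $\sum_ls_l$ over this domain is the geometric median problem. Given an approximately central starting point, the path-following method of Hirai et al. (2023, Theorem 1.3) therefore uses $O(\sqrt N(1+\Delta))$ Newton steps per halving of its error bound.

## 6 LIMITATIONS AND CONCLUSION

The constants $c_0$ and $\gamma_0$ are not optimized. For unrestricted barriers, Theorem 4 leaves a gap if $\nu_{\rm sym}(C)$ is much larger than $\nu(C)+D_C^2$. We prove no new regret bound, and we do not remove the source paper's premise that the iterates stay in a compact interior set.

The results determine how far that paper's barrier construction can be improved. It extends to the whole window with explicit constants, and no barrier can reduce the order $m(1+\log^2(\beta/\alpha))$.

## A PROOFS

### A.1 VERIFYING THE SOURCE REGULARIZER

*Proof of Proposition 2.* By (F3), it suffices to treat $\gamma=1$. Put $P=X(\beta I-X)^{-1}$. Along the geodesic in direction $U$, the term $-\log\det(\beta I-X)$ equals a constant minus $\log\det(I-P(e^{tU}-I))$. Its first three derivatives at $0$ are
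$$\operatorname{tr}PU,\qquad s_1+s_2,\qquad \operatorname{tr}PU^3+3\operatorname{tr}PUPU^2+2\operatorname{tr}(PU)^3,$$
where $s_1=\operatorname{tr}PU^2$ and $s_2=\|P^{1/2}UP^{1/2}\|_F^2$. In absolute value, the first is at most $\sqrt{ms_2}$ and the third is at most
$$\|U\|_Fs_1+3s_1\sqrt{s_2}+2s_2^{3/2}.$$

The other determinant term is $-\log\det(I-\alpha X^{-1})-\log\det X$. Its first part obeys the same bounds because inversion is an isometry. Its second part is affine along geodesics, with derivative $-\operatorname{tr}U$. Let $S_1,S_2$ be the sums of $s_1,s_2$ over the two terms.

Let $q$ be the second derivative of $\frac\lambda2d(X,X_c)^2$. Nonpositive curvature gives $q\ge\lambda\|U\|_F^2$, which proves the Hessian bound. Hirai et al. (2023, Theorem 1.4) prove
$$|\nabla^3d^2[U,U,U]|\le\sqrt2\,(\nabla^2d^2[U,U])^{3/2}.$$
So the third derivative of this term is at most $2q^{3/2}/\sqrt\lambda$ in absolute value.

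Normalize $U$ so that $S_1+S_2+q=1$. Put $y=\sqrt{S_2}$ and $\tau=S_1+q=1-y^2$. Then
$$|R'''|\le3S_1y+2y^3+\frac{2\tau\sqrt q}{\sqrt\lambda}=2-\big[(1-y)^2(2+y)+3qy\big]+\frac{2\tau\sqrt q}{\sqrt\lambda}.$$
We have $(2+y)/(1+y)^2\ge3/4$, $y\ge1-\tau$ and $q\le\tau$. Hence the bracket is at least
$$\tfrac34\tau^2+3q(1-\tau)\ge\tfrac38(\tau^2+q)\ge\tfrac34\tau\sqrt q.$$
For $\lambda\ge8$ this gives $|R'''|\le2$.

Finally, $d(X,X_c)\le\sqrt m\,r$, so
$$|R'|\le\sqrt{2mS_2}+\sqrt m(1+\lambda r)\sqrt{q/\lambda}.$$
Cauchy–Schwarz gives the stated parameter. □

### A.2 PROOF OF THE HESSIAN LOWER BOUND

By an isometry, we may work at $o=(I,0)$. In this subsection $\|\cdot\|$ is the local norm of $R$ at $o$. Define the fourth difference
$$\Lambda\phi=\phi(-2)-4\phi(-1)+6\phi(0)-4\phi(1)+\phi(2).$$
It annihilates odd functions and quadratics. It satisfies $|\Lambda\phi|\le16\sup|\phi|$. As a difference of two third differences, it also satisfies $|\Lambda\phi|\le2\sup|\phi'''|$. Both suprema are over $[-2,2]$.

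**Lemma 1 (Almost quadratic behavior).** *Let $\Gamma$ be a nonconstant geodesic and let $Q(t)=\|\operatorname{Log}_o\Gamma(t)\|^2$. If $Q\le\eta^2$ on $[-3,3]$ and $\eta\le1/6$, then $|\Lambda Q|\le140\eta^3$.*

*Proof.* The isometry $\iota(X,z)=(X^{-1},-z)$ negates $\operatorname{Log}_o$. By (F1), both $\Gamma(t)$ and $\iota\Gamma(t)$ are in the domain for $|t|\le3$. Put
$$\phi(t)=R(\Gamma(t))+R(\iota\Gamma(t))-2R(o).$$
This is a sum of restrictions to geodesics, so $|\phi'''|\le2(\phi'')^{3/2}$.

Fix $t$ and consider $\tau\mapsto R(\operatorname{Exp}_o(\tau\operatorname{Log}_o\Gamma(t)))$ on $[-1,1]$. By (F1), its third derivative is at most $2(\eta/(1-\eta))^3\le4\eta^3$ in absolute value. Taylor's formula and convexity give
$$|\phi-Q|\le2\eta^3,\qquad0\le\phi\le2\eta^2.$$

For $|t|\le2$, put $n=\sqrt{\phi''(t)}$. The lower bound in (F1) gives
$$\frac{n^2}{(1+n)^2}\le\phi(t+1)+\phi(t-1)-2\phi(t)\le4\eta^2.$$
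Hence $n\le3\eta$ and $|\phi'''|\le54\eta^3$ on $[-2,2]$. Therefore $|\Lambda Q|\le108\eta^3+32\eta^3$. □

*Proof of Theorem 1.* Assume $\operatorname{osc}(U)>0$. After rotating and scaling, the matrix part of $U$ is diagonal and $U_{11}-U_{22}=\operatorname{osc}(U)=2$. We must bound $\|U\|$ below by an absolute constant.

**Step 1: test geodesics.** In terms of matrix units, let $E=E_{11}-E_{22}$ and $F=E_{12}+E_{21}$. These anticommute. On the leading $2\times2$ block,
$$e^{sF/2}e^{tE}e^{sF/2}=\cosh s\cosh t\,I+\sinh t\,E+\sinh s\cosh t\,F.$$
For fixed $s$ this is a geodesic in $t$. Its logarithm is $v_1E+v_2F$, where
$$(v_1,v_2)=\frac\rho{\sinh\rho}(\sinh t,\ \sinh s\cosh t),\qquad\cosh\rho=\cosh s\cosh t.$$

The functions $v_1$, $v_2$ and $\rho^2=v_1^2+v_2^2$ are real analytic in $(s,t)$. The function $v_1$ is even in $s$ and odd in $t$, while $v_2$ is odd in $s$ and even in $t$. Put $j(t)=t\coth t$ and $\kappa(t)=(j-j^2)/(2t)$, extended continuously to $t=0$. Uniformly for $|t|\le3$,
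$$\rho^2=t^2+s^2j+O(s^4),\qquad v_2=sj+O(s^3),\qquad v_1=t+s^2\kappa+O(s^4).$$

From $j(0)=1$, $j(1)=1.31303\ldots$ and $j(2)=2.07462\ldots$, we get
$$\Lambda j=-0.355\ldots,\qquad\Lambda(j^2)=0.815\ldots,\qquad\Lambda(\kappa^2)=0.283\ldots.$$
Also $2|\kappa|\le j<4$ on $[-3,3]$. So there is an absolute $s_0\in(0,1]$ such that, for $0<s\le s_0$ and $|t|\le3$,
$$\Lambda(\rho^2)\le-\frac{s^2}4,\qquad\Lambda(v_2^2)\ge\frac{s^2}4,\qquad\Lambda((v_1-t)^2)\ge\frac{s^4}4,\tag{1}$$
$$|v_2|\le4s,\qquad|v_1-t|\le2s^2.\tag{2}$$

**Step 2: the norms of $E$ and $F$ cannot both be small.** Let $\mu^2=\|E\|^2+\|F\|^2$ and take $s=s_0$. Conjugating the test geodesic by a rotation through $\pi/4$ gives a geodesic with logarithm $v_1F-v_2E$. The functions $Q$ of the two geodesics sum to $\mu^2\rho^2$, and $\rho\le s+|t|\le4$.

If $4\mu\le1/6$, Lemma 1 and (1) give $\mu^2s_0^2/4\le280(4\mu)^3$. In either case, $\mu\ge\mu_0$ for an absolute constant $\mu_0>0$.

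**Step 3: the norm of $U$ cannot be small.** Set $\eta=\min\{s_0^2\mu_0,10^{-6}\}$. By Step 2 and continuity, some $s\in(0,s_0]$ satisfies
$$s^4\|E\|^2+s^2\|F\|^2=\eta^2.$$
Consider the geodesic with matrix part $e^{sF/2}e^{tU}e^{sF/2}$ and with the Euclidean part of $tU$. Since $U-E$ commutes with $E$ and $F$, its logarithm is
$$tU+\zeta(t),\qquad\zeta=(v_1-t)E+v_2F.$$
The cross term in $\|\zeta\|^2$ is odd in $t$. Thus (1) and (2) give $\Lambda(\|\zeta\|^2)\ge\eta^2/4$ and $\|\zeta\|\le5\eta$.

Suppose $\epsilon=\|U\|\le\eta$. On $[-3,3]$, the function $Q=\|tU+\zeta\|^2$ satisfies $Q\le(8\eta)^2$ and $|Q-\|\zeta\|^2|\le39\epsilon\eta$. Lemma 1 gives
$$\eta^2/4\le624\,\epsilon\eta+140(8\eta)^3\le624\,\epsilon\eta+\eta^2/8.$$
So $\|U\|\ge\eta/5000$ in all cases, and $c_0=(\eta/10^4)^2$ works. □

### A.3 PROOF OF THE LIFTING THEOREM

Assume the hypotheses of Theorem 2. We first work at a point whose matrix part is $X=\operatorname{diag}(e^{x_1},\dots,e^{x_m})$, with distinct entries. Here $x\in\Omega$ includes the auxiliary coordinates, and all indices are at most $m$.

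For a tangent vector $U$, let $u\in\mathbb R^{m+N}$ consist of its diagonal and its Euclidean part. Define $v$ from $V$ in the same way. Write $\|u\|^2=f''(x)[u,u]$, and set
$$g_i=\partial_if(x),\qquad e_{ij}=e_i-e_j,\qquad n_{ij}=\|e_{ij}\|,$$
$$\chi(a)=\tfrac12\coth\tfrac a2,\qquad\chi_{ij}=\chi(x_i-x_j),\qquad w_{ij}=(g_i-g_j)\chi_{ij}.$$
By (H), $n_{ij}\ge2$. For $a>0$, the function $\chi$ is decreasing and
$$\max\{1/a,\ 1/2\}\le\chi(a)\le1/a+1/2.\tag{3}$$

**Lemma 2 (Derivatives of a lift).** *Define*
$$S_{ij}(u)=\chi_{ij}\big(f''[u,e_{ij}]-w_{ij}(u_i-u_j)\big),\qquad T_{ijk}=\chi_{ik}(w_{ij}-w_{jk}).$$
*Then $df^\uparrow[U]=df[u]$, and*
$$\nabla^2f^\uparrow[U,U]=\|u\|^2+\sum_{i\ne j}w_{ij}U_{ij}^2,\tag{4}$$
$$\begin{aligned}\nabla^3f^\uparrow[V,U,U]={}&f'''[v,u,u]+\sum_{i\ne j}(\partial_vw_{ij})U_{ij}^2+2\sum_{i\ne j}S_{ij}(u)V_{ij}U_{ij}\\&+2\sum_{i,j,k\ \rm distinct}T_{ijk}U_{ij}U_{jk}V_{ik}.\end{aligned}\tag{5}$$
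*Moreover,*
$$\partial_vw_{ij}=S_{ij}(v)+\tfrac14(g_i-g_j)(v_i-v_j).\tag{6}$$

*Proof.* Put $G_t=X^{1/2}e^{tV/2}$. The geodesic in direction $V$ is $G_tG_t^\top$, and $G_tUG_t^\top$ is parallel along it. By polar decomposition, this pair is orthogonally conjugate to $(X_t,X_t^{1/2}UX_t^{1/2})$, where $X_t=e^{tV/2}Xe^{tV/2}$.

Diagonalize $X_t=O_t\operatorname{diag}(e^{x_i(t)})O_t^\top$ smoothly, with $O_0=I$. Differentiating at $0$ gives $\dot x_i=V_{ii}$ and $\dot O=-\Xi$, where $\Xi_{ij}=\chi_{ij}V_{ij}$ and $\Xi_{ii}=0$. This proves the formula for $df^\uparrow$.

In the moving eigenbasis the parallel vector is $O_t^\top UO_t$. So invariant tensors are differentiated covariantly by the rule $\dot x=v$, $\dot U=[\Xi,U]$. In entries,
$$\dot u=\sum_{i\ne j}\chi_{ij}V_{ij}U_{ij}\,e_{ij},$$
$$\dot U_{ij}=-\chi_{ij}V_{ij}(u_i-u_j)+\sum_{k\ne i,j}\big(\chi_{ik}V_{ik}U_{kj}+\chi_{jk}V_{jk}U_{ki}\big)\qquad(i\neq j).$$
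Differentiating $df[u]$ gives (4).

Differentiating (4) gives the first line of (5) together with $4\sum w_{ij}\chi_{ik}U_{ij}U_{jk}V_{ik}$, summed over distinct indices. Symmetrizing in $i,k$ gives the second line. Equation (6) follows from $\chi'=\frac14-\chi^2$. □

**Lemma 3 (Two eigenvalues).** *Let $a=x_i-x_j>0$, $p=g_i-g_j$, $n=n_{ij}$ and $w=w_{ij}$. Then:*

*(a) $p\ge\frac13\min\{n^2a,n\}$ and $w\ge\frac13n\min\{n,\chi(a)\}\ge\frac13$.*

*(b) $|u_i-u_j|\le4\max\{a,1/n\}\,\|u\|$ for every $u$.*

*(c) If $na<1$, then $w\le\frac52n^2$.*

*(d) $|S_{ij}(u)|$ and $|\partial_uw_{ij}|$ are at most $13w\|u\|$.*

*Proof.* Write $e=e_{ij}$, $h=p/a$ and $P_\tau y=y-\frac\tau2(y_i-y_j)e$. The transposition $\pi$ of $i$ and $j$ fixes $P_1x$, so $df(P_1x)[e]=0$. Therefore
$$h=\frac12\int_0^1f''(P_\tau x)[e,e]\,d\tau.\tag{7}$$

(a) By (F1),
$$p\ge\int_0^{a/2}\frac{n^2\,dt}{(1+nt)^2}=\frac{n^2a}{2+na}.$$
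This gives the first bound. The others follow from (3) and $n\ge2$.

(b) We may rescale $u$ so that $u_i-u_j=-a$. With $\delta=\|u\|$, the claim is $\delta\ge\frac14\min\{1,na\}$.

Suppose $\delta<1/4$. The point $y=x+u$ lies in $\Omega$ and is fixed by $\pi$, so $\pi$ preserves $\|\cdot\|_y$. Since $\pi u-u=ae$, two applications of (F2) give
$$na\le\frac{\|\pi u-u\|_y}{1-\delta}\le\frac{2\delta}{(1-\delta)^2}\le4\delta.$$

(c) Here $\|P_\tau x-x\|\le na/2<1/2$, so $\|\cdot\|_{P_\tau x}\le2\|\cdot\|$. By (7), $h\le2n^2$. Also $a<1/2$, so $w=ha\chi(a)\le\frac54h$.

(d) Suppose first that $na\ge1$. By (a), $n\le3p$, so $\chi(a)|f''[u,e]|\le3w\|u\|$. By (b), (H) and (3), $\chi(a)|u_i-u_j|\le\frac92\|u\|$. Hence $|S_{ij}(u)|\le\frac{15}2w\|u\|$.

Now suppose $na<1$. By (b), $\|P_\tau u\|\le3\|u\|$, so $\|P_\tau u\|_{P_\tau x}\le6\|u\|$. Differentiating (7) and using (F2) gives $|\partial_uh|\le12h\|u\|$. Since $a\,\partial_uh=f''[u,e]-h(u_i-u_j)$, we have
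$$S_{ij}(u)=a\chi(a)\,\partial_uh-\chi(a)(w-h)(u_i-u_j).$$
By (3), $0\le\chi(a)(w-h)\le w/2$. With (H), this gives $|S_{ij}(u)|\le\frac{25}2w\|u\|$.

In both cases, the extra term in (6) is at most $\frac12w\|u\|$, by (H) and $p\le2w$. □

**Lemma 4 (Three eigenvalues).** *For distinct $i,j,k$,*
$$|T_{ijk}|\le172\sqrt{w_{ij}w_{jk}w_{ik}}.$$

*Proof.* Label the three indices so that $x_1>x_2>x_3$. Put
$$a=x_1-x_2,\quad b=x_2-x_3,\quad\ell=a+b,\quad p=g_1-g_2,\quad q=g_2-g_3.$$
Let $W=\sqrt{w_{12}w_{23}w_{13}}$ and $n_*=\max\{n_{12},n_{23},n_{13}\}$. By Lemma 3(a), $p$ and $q$ are positive.

**Step 1: reduction to one coefficient.** We have $T_{ijk}=T_{kji}$. The identity $\chi(\ell)(\chi(a)+\chi(b))=\chi(a)\chi(b)+\frac14$ gives
$$T_{213}=T_{123}-p/4,\qquad T_{132}=T_{123}+q/4.$$
Since $p\le2\min\{w_{12},w_{13}\}$ and $w_{23}\ge1/3$, we have $p/4\le W$. Likewise $q/4\le W$. It remains to prove
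$$|T_{123}|=\chi(\ell)|w_{12}-w_{23}|\le171W.\tag{8}$$

**Step 2: the case $n_*\ell\le1/2$.** Let $\bar x$ be obtained from $x$ by averaging these three coordinates. By symmetry, $e_{12},e_{23},e_{13}$ have a common local norm $\bar n\ge2$ at $\bar x$. We have
$$x-\bar x=\tfrac13(ae_{12}+be_{23}+\ell e_{13}).$$
Hence $\|x-\bar x\|\le1/3$, and (F2) gives $\bar n\le\frac32n_*$. The same identity gives
$$\|x-\bar x\|_{\bar x}\le\delta:=\tfrac23\ell\bar n\le\tfrac12.$$

The norm at $\bar x$ is invariant under permutations of the three coordinates. The points in (7) are convex combinations of such permutations of $x$, so they also lie within $\delta$ of $\bar x$.

For each of the three pairs, (3) gives $1\le w/h\le1+\ell/2\le(1-\delta)^{-1}$. By (7) and (F2), each of the three weights therefore satisfies
$$\tfrac12\bar n^2(1-\delta)^2\le w_{ij}\le\tfrac12\bar n^2(1-\delta)^{-3}.$$
For $\delta\le1/2$ we have $(1-\delta)^{-3}-(1-\delta)^2\le16\delta$. Thus $|w_{12}-w_{23}|\le\frac{16}3\ell\bar n^3$.

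Since $\ell\le1/4$, we have $\ell\chi(\ell)\le9/8$, and so $|T_{123}|\le6\bar n^3$. Also $W\ge(\bar n^2/8)^{3/2}$. This proves (8) with constant $136$.

**Step 3: the case $n_*\ell>1/2$.** For two different pairs $ij$ and $kl$ in the triple, Lemma 3(b) with $u=e_{kl}$ gives
$$n_{kl}\ge\tfrac14\min\{1/|x_i-x_j|,\ n_{ij}\}.\tag{9}$$
Choosing $ij$ to attain $n_*$ shows that all three norms are at least $1/(8\ell)$. They are also at least $2$, so $\chi(\ell)\le9n_{kl}$ by (3). Lemma 3(a) and monotonicity of $\chi$ now give, for all three pairs,
$$n_{kl}\,\chi(\ell)\le27w_{kl}.\tag{10}$$

If $n_{12}a\ge1$, then (9) gives $n_{23}\ge1/(4a)$, so $\chi(a)\le5n_{23}$. Using $\chi(\ell)p\le w_{13}$ and (10),
$$\chi(\ell)^2w_{12}\le\chi(\ell)\chi(a)w_{13}\le135\,w_{23}w_{13}.$$

If $n_{12}a<1$, then (9) gives $n_{23},n_{13}\ge n_{12}/4$. Lemma 3(c) gives $w_{12}\le40n_{23}n_{13}$. By (10),
$$\chi(\ell)^2w_{12}\le40\cdot27^2\,w_{23}w_{13}\le171^2\,w_{23}w_{13}.$$

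In both cases $\chi(\ell)w_{12}\le171W$. Exchanging the roles of the pairs $12$ and $23$ gives $\chi(\ell)w_{23}\le171W$. Both weights are positive, so (8) follows. □

*Proof of Theorem 2.* Let $\widetilde U_{ij}=\sqrt{w_{ij}}\,|U_{ij}|$ off the diagonal and $\widetilde U_{ii}=0$. Define $\widetilde V$ in the same way. By (4),
$$\|U\|_{f^\uparrow}^2=\|u\|^2+\|\widetilde U\|_F^2.$$
Insert Lemmas 3(d) and 4 into (5). Cauchy–Schwarz and $\operatorname{tr}(\widetilde U^2\widetilde V)\le\|\widetilde U\|_F^2\|\widetilde V\|_F$ give
$$|\nabla^3f^\uparrow[V,U,U]|\le(2+13+26+344)\,\|V\|_{f^\uparrow}\|U\|_{f^\uparrow}^2\le400\,\|V\|_{f^\uparrow}\|U\|_{f^\uparrow}^2.$$
We also have $df^\uparrow[U]^2\le\nu_f\|U\|_{f^\uparrow}^2$. By Lemma 3(a), the Hessian is at least $\min\{\lambda_{\min}(f''),1/3\}$ times the metric.

These three inequalities extend to all points by orthogonal invariance and continuity, because $f^\uparrow$ is $C^3$. Blow-up at the boundary follows from continuity of $\sigma$. Multiplying by $\gamma_0=200^2$ turns the constant $400$ into $2$. □

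### A.4 PROOFS OF THE PARAMETER BOUNDS

*Proof of Proposition 1.* The map $(x,z)\mapsto(\exp\operatorname{diag}x,z)$ takes lines to geodesics. Put
$$\psi(x)=\inf_zR(\exp\operatorname{diag}x,z),$$
with the infimum over feasible $z$. It is finite on the box, since a convex function on a bounded open convex set is bounded below.

Apply Theorem 1 along a segment joining feasible points above $x-b$ and $x+b$, and take infima. This gives
$$\tfrac12\big(\psi(x+b)+\psi(x-b)\big)\ge\psi(x)+\tfrac{c_0}2\operatorname{osc}(b)^2.$$
Let $\epsilon_l$ be independent uniform signs. Using this inequality once for each $b=b_l/2$,
$$\mathbb E\,\psi\Big(y+\tfrac12\sum_l\epsilon_lb_l\Big)\ge\psi(y)+\frac{c_0}8\sum_l\operatorname{osc}(b_l)^2.$$

Each point on the left is the midpoint of $y$ and a vertex of the box. Since $e^{-R/\nu}$ is positive and concave, the value of $\psi$ there is at most $\psi(y)+\nu\log2$. The result follows from $8\log2<6$. □

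*Proof of Theorem 3.* For the lower bounds, a congruence reduces to $A=I$ and $B=\operatorname{diag}(e^{r_l})$, with $\sum_lr_l^2=d(A,B)^2$. In logarithmic coordinates the diagonal section of $[A,B]$ is $\prod_l[0,r_l]$. So (F4) gives $\nu\ge m$.

Apply Proposition 1 at the center of this box, with $b_l=\frac12\theta r_le_l$ and $0<\theta<1$. Since $m\ge2$, we have $\operatorname{osc}(e_l)=1$. Letting $\theta\to1$ gives $\nu\ge c_0d(A,B)^2/24$, also for the larger domains in the statement.

For the upper bound, let $f(x)=-\sum_i\log x_i+|x|^2$ on the positive orthant. It is self-concordant, satisfies (H), and has $\nu_f\le m+2|x|^2$. By Theorem 2 and (F3),
$$R(X)=\gamma_0f^\uparrow(A^{-1/2}XA^{-1/2})+\gamma_0f^\uparrow(B^{1/2}X^{-1}B^{1/2})$$
is fully self-concordant on $\{A\prec X\prec B\}$. There,
$$\nu_R\le\gamma_0\big(2m+2d(A,X)^2+2d(X,B)^2\big).$$
Monotonicity of eigenvalues bounds both distances by $d(A,B)$. For a window, $d(\alpha I,\beta I)^2=m\log^2(\beta/\alpha)$. □

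*Proof of Theorem 4.* Let $f$ be a symmetric $\nu$-barrier for $C$. Then $f+|x^0|^2$ is self-concordant. It satisfies (H) because $2|u^0|^2\ge\operatorname{osc}(u)^2$. By Cauchy–Schwarz its parameter is at most $\nu+2D_C^2$. Theorem 2 gives the upper bound, with an invariant barrier.

A barrier for $\mathcal K_C$ restricts on diagonal matrices to a barrier for $C$. The restriction is symmetric if the barrier is invariant. This gives the lower bounds $\nu(C)$ and $\nu_{\rm sym}(C)$, respectively.

For the remaining bound, take $x$ in the interior of $C$ with decreasing coordinates. For $l\le m/2$, put
$$a_l=x_l-x_{m+1-l},\qquad b_l=\tfrac12a_l(e_l-e_{m+1-l}),\qquad y=x-\sum_lb_l.$$
Every vertex $y+\sum_l\pm b_l$ is a permutation of $x$, so Proposition 1 gives $\nu\ge\frac{c_0}6\sum_la_l^2$. If $t$ is a median of the coordinates of $x$, then
$$\sum_la_l^2\ge\sum_i(x_i-t)^2\ge|x^0|^2.$$
Take the supremum over $x$. □

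*Proof of Corollary 1.* The function $-\log(s^2-|x|^2)$ is the standard $2$-barrier of the second-order cone. Adding $|x|^2$ enforces (H). Theorem 2 and a congruence give the first claim, with pointwise parameter at most $\gamma_0(2+2d(X,P)^2)$.

Sum these functions over $l$ and add $-\sum_l\log(2\Delta-s_l)$. The sum has positive definite Hessian, is fully self-concordant, and has parameter at most $N(1+\gamma_0(2+8\Delta^2))$. □

## B RELATED WORK AND POSITIONING

The closest upper bounds are due to Hirai (2022) and Hirai et al. (2023). The latter prove that squared distance is self-concordant on positive definite matrices. They obtain barriers with parameter $O(1+\rho^2)$ for Riemannian balls of radius $\rho$, and a barrier for the epigraph of the distance on hyperbolic space. Adding squared distance to restore self-concordance is their idea. Theorem 2 shows that it works for every symmetric self-concordant function of the log-eigenvalues. They also ask whether every convex domain has a barrier. Theorem 4 answers this for spectral bodies.

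The closest lower bounds are those of Criscitiello et al. (2026). They show that negative curvature forces barrier parameters to grow with the diameter, for domains such as hyperbolic balls and hence also for positive definite matrices. The broader observation that curvature limits how well conditioned or how nearly affine a convex function can be appears in Hamilton & Moitra (2021) and Criscitiello & Boumal (2023). Theorem 1 is a pointwise bound in every direction, with a constant independent of $m$. Summing it over a flat gives the joint dependence on dimension and width, which Theorem 2 matches.

For straight-line geometry, the passage from symmetric functions to matrix functions goes back to Davis (1957) for convexity and to Lewis & Sendov (2001) for Hessians. Lemma 2 is a curved version of such derivative formulas. Coey et al. (2021) and Fawzi & Saunderson (2022) construct Euclidean barriers for particular matrix cones. Condition (H) has no counterpart there, since it is not invariant under rescaling the domain.

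*Table 2: Comparison with the closest results.*

| Domain | Earlier result | This paper |
|---|---|---|
| Spectral window | Barrier on a strict subwindow, unspecified constants (source paper) | Whole window, optimal order $m(1+\log^2(\beta/\alpha))$ |
| Spectral body | Riemannian balls (Hirai et al., 2023) | Every spectral body, parameter $O(m+D_C^2)$ |
| Lower bounds | Growth with diameter (Criscitiello et al., 2026) | Exact order $m+d(A,B)^2$ for matrix intervals |
| Distance epigraph | Hyperbolic space (Hirai et al., 2023) | Positive definite matrices, constants independent of $m$ |
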